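\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Stochastic Exploitability Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of
\citet{goktas2023} for generative adversarial equilibrium solvers: with $T$
generator steps, each followed by order $1/\varepsilon$ discriminator steps,
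the smallest squared gradient of the empirical exploitability is
$O(\log T/\sqrt T+\varepsilon)$ in expectation. Earlier arguments track the
distance from the discriminator to a moving set of optimal discriminators. Ours
tracks only the value that the discriminator fails to collect. The bias of the
generator's update is the gradient of this non-negative gap, so it is small
whenever the gap is. Quadratic growth, stability of maximizers, and Danskin's
theorem all drop out of the proof.
\end{abstract}

\section{Introduction}

In markets and resource allocation problems, what one agent is allowed to do
often depends on what the others do. \emph{Pseudo-games} \citep{arrow1954}
model this dependence. Their solutions, the \emph{generalized Nash equilibria},
are the feasible action profiles whose \emph{exploitability}, the total gain
available from unilateral deviations, is zero.

\citet{goktas2023} learn to solve many pseudo-games at once by training a
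generator, which proposes action profiles, against a discriminator, which
proposes deviations. Their main theorem (Theorem~4.1 there) says that for
affine models their training algorithm, \emph{stochastic exploitability
descent}, approaches a stationary point of the empirical exploitability.

The difficulty is that this objective is a maximum,
$\varphi(x)=\max_y\psi(x,y)$, with possibly many maximizers. One must show that
(1) $\varphi$ is differentiable and obeys a descent inequality, and (2) a
nearly optimal $y$ gives a nearly correct gradient of $\varphi$. The
established route \citep{sanjabi2018,nouiehed2019} starts from the
Polyak--\L{}ojasiewicz (PL) inequality in $y$ and has four stages. It invokes
the theorem that PL implies quadratic growth \citep[Theorem~2]{karimi2016},
deduces that the maximizers move in a Lipschitz way with $x$, derives a
Danskin-type formula and the smoothness of $\varphi$, and bounds the gradient
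error by the distance to a maximizer
\citep[Lemmas~A.2, A.3, A.5, A.6]{nouiehed2019}. \citet{goktas2023} obtain (2)
from quadratic growth and use (1) without proof.

\subsection{Contributions}

We replace these four stages by two elementary steps about the \emph{gap}
$\delta(x,y)=\varphi(x)-\psi(x,y)$ (Section~\ref{sec:gap}). First, if a
maximizer is held fixed while $x$ moves, its gap grows at most quadratically.
This gives (1). Second, the gradient error is $\nabla_x\delta$, and a gradient
step cannot make $\delta$ negative. This gives (2). No distance to a maximizer
is ever estimated.

The convergence theorem (Theorem~\ref{thm:main}, Section~\ref{sec:conv}) then
follows from the usual stochastic gradient recursions, with the original rate
and inner iteration count. The complete proof is in Appendix~\ref{app:proofs}
and imports no result beyond the Taylor bound for smooth functions. It accounts
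for a feature of the algorithm that the original proof passes over: the
generator always uses a discriminator trained against the \emph{previous}
generator. Remark~\ref{rem:compare} compares our statement with the printed
one, including a constant in the inner learning rate that has to be specified.

\subsection{Additional Related Work}

The closest work is that of \citet{sanjabi2018} and \citet{nouiehed2019}. Their
stability lemma also applies the PL inequality at a fixed maximizer, and then
converts the result into a distance. Our point is that the conversion is
unnecessary. \citet{rankawat2026} use the PL upper bound on $\varphi$ to build
a computable Lyapunov function, and cite \citet{nouiehed2019} for smoothness.
For affine models one could instead factor out the redundant weights and use
the strongly concave theory \citep{sinha2018,lin2020}, which again goes through
Danskin's theorem and a Lipschitz maximizer. See \citet{ha2026} for recent
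upper and lower bounds for nonconvex-PL problems.

The individual devices we use are known. Differentiating a value function by
trapping it between two differentiable functions is the method of
\citet{clausen2020}, which goes back to \citet{benveniste1979}. The bound on
the gradient of a non-negative smooth function by its value is classical (see
\citealp{srebro2010}), and \citet{devolder2014} argue similarly for inexact
oracles in convex optimization. The PL property of affine compositions and our
inner-loop recursion are from \citet[Appendix~B and Theorem~4]{karimi2016}. The
outer telescoping sum is that of \citet{ghadimi2013}, with a bias term. We
prove each of these where it is needed.

\section{Preliminaries}

\subsection{Notation}
Norms are Euclidean. The weights of the generator and the discriminator are
$x\in\R^\omega$ and $y\in\R^\omega$, respectively.

\subsection{Pseudo-Games}
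In a pseudo-game $\G$, each of $n$ players has a convex Euclidean action space
$\mathcal A_i$, a payoff $u_i^\G:\prod_j\mathcal A_j\to\R$, and a set
$\mathcal X_i(a_{-i})\subseteq\mathcal A_i$ of actions that are feasible
against $a_{-i}$. The \emph{cumulative regret} of a profile $a$ against
deviations $b$ is
\[
 R^\G(a,b)=\sum_{i=1}^n\bigl[u_i^\G(b_i,a_{-i})-u_i^\G(a)\bigr].
\]
Its maximum over feasible deviations is the exploitability of $a$.

\subsection{Mathematical Preliminaries}
A function $F$ is \emph{$L$-smooth} if $\nabla F$ is $L$-Lipschitz.
Integrating along a segment then gives
\begin{equation}\label{eq:taylor}
 \bigl|F(z+d)-F(z)-\ip{\nabla F(z)}{d}\bigr|\le\tfrac L2\|d\|^2 .
\end{equation}
It is \emph{$\mu$-strongly concave} if
$F(z+d)\le F(z)+\ip{\nabla F(z)}{d}-\frac\mu2\|d\|^2$ throughout its domain.

For $L,m>0$, call $\psi:\R^\omega\times\R^\omega\to\R$ an
\emph{$(L,m)$-PL objective} if it is $L$-smooth, each $\psi(x,\cdot)$ attains a
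maximum $\varphi(x)$, and for all $x,y$,
\begin{equation}\label{eq:pl}
 \delta(x,y):=\varphi(x)-\psi(x,y)\le\frac1{2m}\|\nabla_y\psi(x,y)\|^2 .
\end{equation}

\section{Gradients from the Discriminator's Gap}\label{sec:gap}

In this section $\psi$ is any $(L,m)$-PL objective, and
\[
 K=L+L^2/m .
\]
The argument rests on the fact that an optimal discriminator stays optimal to
first order when the generator moves. Proofs are in Appendix~\ref{app:proofs}.

\begin{observation}\label{obs:frozen}
If $y^*$ maximizes $\psi(x,\cdot)$, then for all $d$,
\[
 0\le\varphi(x+d)-\psi(x+d,y^*)\le\frac{L^2}{2m}\|d\|^2 .
\]
\end{observation}

This settles both issues raised in the introduction. In the second inequality
below, think of $y$ as trained at $x$ and used at $x+d$.

\begin{lemma}[Gap Lemma]\label{lem:gap}
The function $\varphi$ is differentiable, and for all $x,y,d$,
\begin{align}
 \varphi(x+d)&\le\varphi(x)+\ip{\nabla\varphi(x)}{d}+\tfrac K2\|d\|^2,
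   \label{eq:descent}\\
 \|\nabla\varphi(x+d)-\nabla_x\psi(x+d,y)\|^2&\le8K\,\delta(x,y)+8K^2\|d\|^2.
   \label{eq:bias}
\end{align}
\end{lemma}

\section{Convergence}\label{sec:conv}

\subsection{Training Algorithm}
Fix a finite training set $\calS$ of pseudo-games, a generator $h(\G;x)$ and a
discriminator $f(\G;a,y)$. As in \citet{goktas2023}, all weights are assumed to
produce feasible outputs, so the weights are unconstrained. Put
\[
 \psi_\G(x,y)=R^\G\bigl(h(\G;x),\,f(\G;h(\G;x),y)\bigr),\qquad
 \psi=\frac1{|\calS|}\sum_{\G\in\calS}\psi_\G,\qquad
 \varphi(x)=\max_y\psi(x,y).
\]
Thus $\psi$ is the \emph{empirical cumulative regret} and $\varphi$ is the
\emph{empirical exploitability}. Algorithm~\ref{alg:sed} trains the weights.
Each batch is a fresh uniform sample from $\calS$, so each batch gradient is
unbiased given the past.

\begin{algorithm}[ht]
\caption{Stochastic Exploitability Descent \citep{goktas2023}}\label{alg:sed}
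\begin{algorithmic}[1]
\REQUIRE $x_0,y_0$, learning rates $(\eta_t),(\beta_s)$, iteration counts $T_h,T_f$
\FOR{$t=0,\dots,T_h-1$}
 \STATE $x_{t+1}=x_t-\eta_tg_t$, where $g_t$ is a batch average of
        $\nabla_x\psi_\G(x_t,y_t)$
 \STATE $z_0=0$
 \FOR{$s=0,\dots,T_f-1$}
  \STATE $z_{s+1}=z_s+\beta_sg_{t,s}$, where $g_{t,s}$ is a batch average of
         $\nabla_y\psi_\G(x_t,z_s)$
 \ENDFOR
 \STATE $y_{t+1}=z_{T_f}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Bounds}
Our first assumption is that of \citet{goktas2023}.

\begin{assumption}\label{as:main}
For every $\G\in\calS$ and every player $i$:
1.~(Smoothness) $u_i^\G$ has a Lipschitz gradient;
2.~(Strong concavity) $u_i^\G$ is $\mu$-strongly concave in $a_i$, where $\mu>0$;
3.~(Affine models) $h(\G;\cdot)$ and $f(\G;\cdot)$ are affine.
\end{assumption}

They also take the action spaces to be compact, which makes every $\psi_\G$
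bounded and Lipschitz. We need only the following consequence.

\begin{assumption}\label{as:bounded}
The function $\varphi$ is bounded below, and there is $\ell>0$ such that every
batch gradient $g$ computed by Algorithm~\ref{alg:sed} has $\E\|g\|^2\le\ell^2$.
\end{assumption}

As a linear combination of smooth functions of affine maps, $\psi$ is
$L$-smooth for some $L>0$. Let $B_\G$ be the linear part of
$y\mapsto f(\G;a,y)$. Let $\lambda$ be the smallest non-zero singular value of
the discriminator's Gram matrix
\[
 M=\frac1{|\calS|}\sum_{\G\in\calS}B_\G^{\top}B_\G ,
\]
or any positive number if $M=0$.

\begin{theorem}[Convergence to a Stationary Point]\label{thm:main}
Let Assumptions~\ref{as:main} and~\ref{as:bounded} hold, let
$0<m\le\lambda\mu$, and put $K=L+L^2/m$. Run Algorithm~\ref{alg:sed} with any
$\eta_0\in[0,1]$ and
\[
 \eta_t=\frac1{\sqrt t}\quad(t\ge1),\qquad
 \beta_s=\frac{2s+1}{2m(s+1)^2}\quad(s\ge0).
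\]
Then for all $T_h\ge2$ and $T_f\ge1$,
\begin{equation}\label{eq:main}
 \E\min_{0\le t<T_h}\|\nabla\varphi(x_t)\|^2
 \le\frac{2\Delta+(K+16K^2)\ell^2(1+\log T_h)}{\sqrt{T_h-1}}
   +\frac{4KL\ell^2}{m^2T_f},
\end{equation}
where $\Delta=\E\varphi(x_1)-\inf\varphi$ is finite and independent of $T_h$
and $T_f$. In particular, for $\varepsilon>0$ and
$T_f\ge L^3\ell^2/(2m\varepsilon)$, the left side is
$O(\log T_h/\sqrt{T_h}+\varepsilon)$.
\end{theorem}

\begin{remark}\label{rem:compare}
The last sentence is Theorem~4.1 of \citet{goktas2023}, in whose notation
$L=\ell_{\nabla\widehat\psi}$, $\ell=\ell_{\widehat\psi}$ and
$m=\sigma_{\min}(f)\mu$. Three points need comment.
\begin{enumerate}
\item The expectation and the unbiased batches are implicit in their statement
and used in their proof. Their formula leaves $\eta_0$ undefined. With full
batches, \eqref{eq:main} is deterministic.
\item They describe $\sigma_{\min}(f)$ as the smallest non-zero singular value
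of $f$, without specifying a matrix. We take it to be $\lambda$. If it is read
as $\sqrt\lambda$, the conclusion still holds when $\sqrt\lambda>1/2$, but
under our assumptions it can fail when $\sqrt\lambda<1/2$
(Appendix~\ref{app:examples}).
\item An affine map from $\R^\omega$ into a compact set is constant. Taken
literally, compactness therefore makes $\varphi$ constant and the conclusion
trivial, whatever the learning rates. Assumption~\ref{as:bounded} covers that
case and also non-trivial ones (Example~\ref{ex:nontrivial}). Our proof makes
no use of this degeneracy.
\end{enumerate}
\end{remark}

\begin{remark}
Assumption~\ref{as:main} serves only to show that $\psi$ is an $(L,m)$-PL
objective. The proof applies unchanged to non-linear models that have this
property and satisfy Assumption~\ref{as:bounded}.
\end{remark}

\section{Conclusion}
Stochastic exploitability descent can be analyzed without locating the optimal
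discriminators. The inner loop makes the gap small, and the gap bounds its own
gradient, which is the bias of the outer loop. Since Lemma~\ref{lem:gap} does
not refer to the algorithm, it is also available for other methods for
nonconvex-PL problems.

\appendix

\section{Omitted Results and Proofs}\label{app:proofs}

We begin with the two statements of Section~\ref{sec:gap}.

\begin{proof}[Proof of Observation~\ref{obs:frozen}]
Since $\nabla_y\psi(x,y^*)=0$, smoothness gives
$\|\nabla_y\psi(x+d,y^*)\|\le L\|d\|$. Apply \eqref{eq:pl} at $(x+d,y^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $y^*$ maximize $\psi(x,\cdot)$. Observation~\ref{obs:frozen}, together with
\eqref{eq:taylor} for $\psi(\cdot,y^*)$, gives
\[
 \bigl|\varphi(x+d)-\varphi(x)-\ip{\nabla_x\psi(x,y^*)}{d}\bigr|
 \le\tfrac K2\|d\|^2 .
\]
So $\varphi$ is differentiable at $x$ and \eqref{eq:descent} holds.

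Now let $y$ be arbitrary. By \eqref{eq:descent}, by \eqref{eq:taylor} for
$\psi(\cdot,y)$, and since $L\le K$,
\[
 0\le\delta(x+d,y)\le\delta(x,y)+\ip{\nabla_x\delta(x,y)}{d}+K\|d\|^2
 \qquad\text{for all }x,d .
\]
Choosing $d=-\nabla_x\delta(x,y)/(2K)$ shows that
$\|\nabla_x\delta\|^2\le4K\delta$ everywhere. Adding the inequalities for $d$
and $-d$ shows that $\delta(x+d,y)\le2\delta(x,y)+2K\|d\|^2$. These two bounds
give \eqref{eq:bias}, because $\nabla_x\delta=\nabla\varphi-\nabla_x\psi$.
\end{proof}

Next we check that the training problem falls under Section~\ref{sec:gap}.

\begin{lemma}[PL Inequality for Affine Models]\label{lem:affine}
Under Assumption~\ref{as:main}, the empirical cumulative regret is an
$(L,m)$-PL objective for every $0<m\le\lambda\mu$.
\end{lemma}

\begin{proof}
The $i$th summand of $R^\G(a,\cdot)$ is a $\mu$-strongly concave function of
$b_i$ alone, so $R^\G(a,\cdot)$ is $\mu$-strongly concave. Replacing $y$ by
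$y+v$ moves $b$ by $B_\G v$. Averaging over $\calS$,
\[
 \psi(x,y+v)-\psi(x,y)\le\ip{\nabla_y\psi(x,y)}{v}-\tfrac\mu2\,v^\top Mv .
\]
Every $B_\G$ vanishes on $\ker M$, so in maximizing over $v$ we may take
$v\perp\ker M$, where $v^\top Mv\ge\lambda\|v\|^2$. On this subspace the right
side tends to $-\infty$ as $\|v\|\to\infty$, so the maximum is attained. The
right side is also at most $\|\nabla_y\psi(x,y)\|^2/(2\lambda\mu)$ there, which
gives \eqref{eq:pl}.
\end{proof}

It remains to sum one inequality over each loop.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:affine}, we may use \eqref{eq:pl} and Lemma~\ref{lem:gap}.
The iterates are square integrable by Assumption~\ref{as:bounded}, and
$\psi$, $\varphi$ and their squared gradient norms grow at most quadratically.
Hence $\Delta$ and all expectations below are finite. The point $x_1$ does not
depend on $T_h$ or $T_f$.

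\emph{Inner loop.} Fix $t$ and put $D_s=\E\,\delta(x_t,z_s)$. By
\eqref{eq:taylor}, unbiasedness and \eqref{eq:pl},
\begin{equation}\label{eq:inner}
 D_{s+1}\le D_s-\beta_s\E\|\nabla_y\psi(x_t,z_s)\|^2+\tfrac L2\beta_s^2\ell^2
 \le(1-2m\beta_s)D_s+\tfrac L2\beta_s^2\ell^2 .
\end{equation}
Here $1-2m\beta_s=s^2/(s+1)^2$ and $\beta_s\le1/(m(s+1))$, so
$(s+1)^2D_{s+1}\le s^2D_s+L\ell^2/(2m^2)$. Summing over $s<T_f$ gives
\[
 \E\,\delta(x_t,y_{t+1})\le\frac{L\ell^2}{2m^2T_f}.
\]

\emph{Outer loop.} For $1\le t<T_h$ put
$e_t=\nabla\varphi(x_t)-\nabla_x\psi(x_t,y_t)$. Apply \eqref{eq:bias} with
$x=x_{t-1}$, $y=y_t$ and $d=-\eta_{t-1}g_{t-1}$. Since $\eta_{t-1}^2\le2/t$,
\[
 \E\|e_t\|^2\le\frac{4KL\ell^2}{m^2T_f}+\frac{16K^2\ell^2}{t}.
\]
By \eqref{eq:descent} and unbiasedness,
\[
 \E\varphi(x_{t+1})\le\E\varphi(x_t)
 -\eta_t\,\E\ip{\nabla\varphi(x_t)}{\nabla\varphi(x_t)-e_t}+\frac{K\ell^2}{2t}.
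\]
Using $2\ip{p}{p-e}\ge\|p\|^2-\|e\|^2$ and $\eta_t\le1$, we obtain
\[
 \eta_t\,\E\|\nabla\varphi(x_t)\|^2
 \le2\,\E\bigl[\varphi(x_t)-\varphi(x_{t+1})\bigr]
 +\frac{(K+16K^2)\ell^2}{t}+\eta_t\,\frac{4KL\ell^2}{m^2T_f}.
\]
Sum over $1\le t<T_h$ and divide by $\sum_t\eta_t$. A minimum is at most a
weighted average, $\sum_t1/t\le1+\log T_h$, and $\sum_t\eta_t\ge\sqrt{T_h-1}$,
so \eqref{eq:main} follows. If $T_f\ge L^3\ell^2/(2m\varepsilon)$, its last
term is at most $8K\varepsilon/(mL^2)$.
\end{proof}

\section{Non-Trivial Instances and the Inner Learning Rate}\label{app:examples}

This appendix supports Remark~\ref{rem:compare}. The proof of
Theorem~\ref{thm:main} does not depend on it.

\begin{example}\label{ex:nontrivial}
Take one-player games on $\R$ with $u^\G(a)=-\frac12(a-\theta_\G)^2$ and
$\theta_\G\in[-1,1]$. Let $h(\G;x)=x$, $f(\G;a,y)=y$, $m=\lambda=\mu=1$ and
$x_0\in[-1,1]$. Each update is a convex combination of the current weight and a
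batch mean of the $\theta_\G$, so all $x_t$ and $z_s$ lie in $[-1,1]$. Also
$\varphi(x)=\frac12(x-\bar\theta)^2$, where $\bar\theta$ is the mean over
$\calS$. Both assumptions hold, with $\ell=2$ for all $T_h$ and $T_f$.
\end{example}

Now write $\sigma=\sqrt\lambda$, and suppose that $\beta_s$ is defined with
$m=\sigma\mu$, while the PL constant from Lemma~\ref{lem:affine} is
$\sigma^2\mu$. If $\sigma\ge1$, Theorem~\ref{thm:main} applies as it stands.

If $1/2<\sigma<1$, the factor $1-2m\beta_s$ in \eqref{eq:inner} becomes
$1-\sigma(2s+1)/(s+1)^2$. For $s<T_f$, the PL and Jensen inequalities give
$D_s\le\ell^2/(2\sigma^2\mu)$, so
\[
 D_{s+1}\le\Bigl(1-\frac{2\sigma}{s+1}\Bigr)D_s+\frac{C}{(s+1)^2},
 \qquad C=\frac{L\ell^2}{2m^2}+\frac{\ell^2}{2m}.
\]
Put $A=C/(2\sigma-1)$. Then $D_1\le C\le A$, and for $s\ge1$ the bound
$D_s\le A/s$ implies
\[
 D_{s+1}\le\frac A{s+1}-\frac C{s(s+1)}+\frac C{(s+1)^2}\le\frac A{s+1}.
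\]
Thus $D_{T_f}\le A/T_f$. The outer-loop argument, with
$K=L+L^2/(\sigma^2\mu)$, again gives $O(\log T_h/\sqrt{T_h}+\varepsilon)$.

We do not treat $\sigma=1/2$. Below that value these learning rates can be too
small, as the next example shows.

\begin{example}
Fix $0<\sigma<1/2$. Take a single one-player game on $\R$ with $u(a)=-a^2/2$,
$h(x)=x$ and $f(a,y)=a+1+\sigma y$. Then $\mu=1$, $\lambda=\sigma^2$, and
\[
 \psi(x,y)=\tfrac12x^2-\tfrac12(x+1+\sigma y)^2,\qquad
 \varphi(x)=\tfrac12x^2 .
\]
With $m=\sigma$, an inner loop multiplies $x+1+\sigma z$ by
\[
 \rho=\prod_{s=0}^{T_f-1}\Bigl(1-\frac{\sigma(2s+1)}{2(s+1)^2}\Bigr)
 =\Theta\bigl(T_f^{-\sigma}\bigr),
\]
where the estimate follows by taking logarithms. Start at $x_0=\rho/(1-\rho)$
and $y_0=-1/\sigma$. Then $\nabla_x\psi(x_0,y_0)=0$, and the inner loop returns
$y_0$ because $\rho(x_0+1)=x_0$. So $(x_t,y_t)=(x_0,y_0)$ for all $t$, and
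\[
 \|\nabla\varphi(x_t)\|^2\ge\rho^2=\Theta\bigl(T_f^{-2\sigma}\bigr).
\]
Since $\rho\le1-\sigma/2$, the initial point and the constants $L,\ell,\Delta$
are bounded independently of $T_h$ and $T_f$. Taking $T_f$ of order
$1/\varepsilon$ and $T_h\to\infty$ leaves an error of order
$\varepsilon^{2\sigma}$, which is not $O(\varepsilon)$.
\end{example}

\end{document}
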